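# A Short Proof of the Error Bounds for Graph-Aligned Topic Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the guarantees of Jung and Donnat (2024) for GpLSI, a spectral topic model that smooths along a graph of documents. Their main theorem bounds the error of the estimated mixture matrix. We give a short, self-contained proof with the same estimator, rate and condition on document length, under the two conditions on the penalty that the original proof imposes. The proof uses one concentration lemma, no contraction analysis and no two-to-infinity perturbation theory. It also bounds the errors of the singular vectors and of the topics. One of the two conditions is a cap on the penalty that the theorem does not state. Without the cap the theorem cannot be proved: we show that its bound then fails for every estimator. When anchor documents are plentiful, our proof recovers the intended rate without the cap, at the cost of one averaging step.

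## 1 Introduction

Suppose that each of $n$ documents consists of $N$ words from a vocabulary of size $p$. All words are independent, and those of document $i$ have distribution $M_i$, a mixture of $K$ topics. The matrix of observed word frequencies is then

$$X=M+Z=WA+Z, \tag{1}$$

where $Z$ is centered and the rows of $W\in\mathbb R^{n\times K}$ and $A\in\mathbb R^{K\times p}$ are probability vectors.

Jung and Donnat (2024), henceforth JD, assume that the rows of $W$ change across at most $s$ edges of a known graph. They propose an estimator $\hat W$ called graph-aligned pLSI (GpLSI). Their main result, Theorem 3, concerns documents of length

$$N\ge c^*_{\min}K^4\frac{\log n}{n}\big(n_{\mathcal C}+\rho^2(\Gamma)s\ell\big), \tag{2}$$

and asserts that, with probability $1-o(n^{-1})$,

$$\min_{P}\|\hat W-WP\|_F\le C R(\ell),\qquad R(\ell):=K\sqrt{\frac{\log n}{N}}\Big(\sqrt{n_{\mathcal C}}+\rho(\Gamma)\sqrt{s\ell}\Big). \tag{3}$$

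Here $P$ ranges over permutation matrices, $\ell=\lambda_{\max}(\Gamma)$, and the graph quantities are defined in Section 2.1.

The statement does not specify the penalty $\hat\rho$ of the estimator, but the proof restricts it twice. JD's Lemma 1 takes $\hat\rho$ of order $\rho(\Gamma)\sqrt{K\log n/N}$. Their Appendix D, just after the two-to-infinity bound, further requires the cap

$$\hat\rho\, d_{\max}\le \frac{R(\ell)}{\sqrt K\,\lambda_K(M)}. \tag{4}$$

We prove (3) under these two conditions, and show that it is false if (4) is dropped.

**Prior works.** GpLSI builds on Klopp et al. (2021), who show that without a graph the minimax rate for $W$ is $\sqrt{n/N}$, up to logarithms and powers of $K$. JD's proof, the only one we know of, rests on seven Bernstein-type lemmas, the Davis–Kahan theorem, the perturbation bounds of Cai and Zhang (2018) and of Cape et al. (2019), a geometric recursion over the iterations, and an imported theorem on vertex hunting.

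Several of our ingredients are known. The denoising lemma follows Hütter and Rigollet (2016), as JD's does, and its row-wise part appears in JD. Treating word counts by bounded differences is standard; see Hsu et al. (2012). The vertex-hunting lemma, which we reprove, is essentially that of Gillis and Vavasis (2014), with hypotheses in the form used by Jin et al. (2024). Averaging points for vertex hunting is an idea of Bhattacharyya and Kannan (2020) and Jin et al. (2024).

### Contributions

a. We remove the recursion. The denoising bound holds simultaneously for all projections of $X$, so every iterate, including the first, attains the final rate (Section 3.1). JD obtain this rate in one step only for a different estimator.

b. We remove the two-to-infinity analysis. We compare the estimated singular vectors with a data-dependent linear image of $W$, rather than with the true singular vectors. Row-wise control is then an algebraic identity (Section 3.2).

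c. We show that (3) fails without (4) when a topic has a single anchor document, and we determine how the error depends on the number of anchors (Section 3.3).

Appendices A–D contain the whole proof. The counterexamples in Appendix E are not used in it.

### Notations

For a matrix $B$, we write $B_i$ for its $i$th row, $\lambda_k(B)$ for its $k$th largest singular value, $\lambda_{\max}=\lambda_1$, and $\kappa(B)=\lambda_1(B)/\lambda_K(B)$. The matrix $U_K(B)$ holds its $K$ leading left singular vectors. Vector norms are Euclidean, and $\|B\|_{21}=\sum_i\|B_i\|$. For matrices with $K$ orthonormal columns, $\operatorname{dist}(\hat Q,Q)=\min_O\|\hat Q-QO\|_F$ over orthogonal $O$. This quantity is at least $\|\sin\Theta(\hat Q,Q)\|_F$.

The letter $C$ denotes constants that may change from line to line, and $c_0$ is a sufficiently small constant. They depend only on the constants in the hypotheses, and not on $n,p,N,K$ or the graph.

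## 2 Graph-Aligned pLSI

### 2.1 Assumptions

The document graph has $n\ge3$ nodes, $n_{\mathcal C}$ connected components and maximum degree $d_{\max}$. Let $\Gamma$ be its signed edge-by-node incidence matrix and $L=\Gamma^\top\Gamma$ its Laplacian. Let $\rho(\Gamma)$ be the largest norm of a column of the pseudo-inverse $\Gamma^\dagger$, or zero if there are no edges. Write $M=U\Lambda V^\top$ for the rank-$K$ SVD, and $\lambda=\lambda_K(M)$.

**Assumption 1 (Alignment).** At most $s$ rows of $\Gamma W$ are nonzero.

**Assumption 2 (Anchors).** For each topic $k$, at least $a\ge1$ documents satisfy $W_i=e_k^\top$.

**Assumption 3 (Length).** $N\ge K\vee2$.

**Assumption 4 (Conditioning).** $\lambda\ge c\lambda_1(W)$ and $\kappa(M)\vee\kappa(W)\le c^*$.

Since $W\mathbf 1_K=\mathbf 1_n$, we have $\lambda_1(W)\ge\sqrt{n/K}$, and hence

$$\lambda\ge c\sqrt{n/K},\qquad \lambda_K(W)\ge\sqrt{n/K}\,/c^*. \tag{5}$$

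*Remark 1.* JD's hypotheses imply ours with $a=1$. They fix $K$ and assume that every column of $A$ has sum at least $c_{\min}\log n/N$. Summing over the $p\ge K$ columns gives $N\ge c_{\min}\log n$, so Assumption 3 holds for large $n$. We need no other condition on word frequencies, and none on $p$ or on the sizes of the components.

### 2.2 Estimation procedure

**Step 1: Graph-aligned SVD.** Put $G=X^\top X-N^{-1}\operatorname{diag}(X^\top\mathbf 1_n)$ and $\hat V^0=U_K(G)$. For $t=1,2,\dots$, compute

$$\bar U^t=\arg\min_B\Big\{\|B-X\hat V^{t-1}\|_F^2+\hat\rho^t\|\Gamma B\|_{21}\Big\},\qquad \hat U^t=U_K(\bar U^t),\qquad \hat V^t=U_K(X^\top\hat U^t). \tag{6}$$

Stop at any $t\ge1$ and set $\hat U=\hat U^t$.

**Step 2: Vertex hunting.** Let $y_i$ be the mean of the $a$ rows of $\hat U$ nearest to $\hat U_i$, counting $\hat U_i$ itself. Run the successive projection algorithm (SPA): select, $K$ times, the point $y_i$ farthest from the linear span of the points already selected. The selected points are the rows of $\hat H$.

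**Step 3: Recovery of $W$.** Set $\hat W=\hat U\hat H^{-1}$.

**Step 4: Recovery of $A$.** Let $\hat A$ minimize $\|X-\hat WB\|_F$ over matrices $B$ whose rows are probability vectors.

For $a=1$ we have $y_i=\hat U_i$, and this is exactly JD's procedure.

## 3 Theoretical results

Put $\sigma=3\sqrt{\log n/N}$. The penalties may depend on the data, provided that for some $\bar\rho$ and all $t$,

$$2\sigma\rho(\Gamma)\le\hat\rho^t\le\bar\rho. \tag{7}$$

Three quantities bound the denoising error: $\zeta$ in a single row, $\eta$ in Frobenius norm, and $\epsilon$ on average over any $a$ rows. They are

$$\zeta=\sigma+\bar\rho\, d_{\max},\qquad \eta=\Big(\sigma\sqrt{Kn_{\mathcal C}}+\bar\rho\sqrt{s\lambda_{\max}(L)}\Big)\wedge\sqrt n\,\zeta,\qquad \epsilon=\zeta\wedge\frac{\eta}{\sqrt a}.$$

Note that $\sqrt K\sigma\le\eta\le\sqrt n\,\epsilon$.

Theorems 1–4 are numbered like their counterparts in JD. They are stated under Assumptions 1–4 and (7). All their conclusions hold on one event $\Omega$ of probability at least $1-2n^{-2}$.

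### 3.1 Denoising the singular vectors

**Theorem 1.** $\operatorname{dist}(\hat V^0,V)\le12\sigma\sqrt n/\lambda^2$.

**Theorem 2.** *If $\eta\le c_0\sqrt{n/K}$, then for every $t\ge1$,*

$$\operatorname{dist}(\hat U^t,U)\vee\operatorname{dist}(\hat V^t,V)\le C\eta\sqrt{K/n}.$$

The proofs are in Appendices A and B.

*Remark 2.* JD take $\hat\rho^t=\rho_0(1+L_{t-1})$. Here $\rho_0=4C^*\rho(\Gamma)\sqrt{K\log n/N}$ with $C^*$ a large constant (we need $C^*\ge3/2$), and $L_{t-1}$ is the $\sin\Theta$ error of the previous iterates. Our proof of Theorem 2 gives $L_{t-1}\le1/2$ before it uses $\hat\rho^t$, so this choice is covered by $\bar\rho=2\rho_0$. In that case

$$\eta\le CR(\lambda_{\max}(L))/\sqrt K. \tag{8}$$

Under (2) with $\ell=\lambda_{\max}(L)$, Theorem 2 therefore gives JD's rate $R(\ell)/\sqrt n$. Their Lemma 1 also has $\ell=\lambda_{\max}(L)$, while their theorems print its square root $\lambda_{\max}(\Gamma)$. For bounded degrees this changes only the constant. In general $\lambda_{\max}(L)$ is the correct reading (Proposition 2).

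### 3.2 Estimation of $W$ and $A$

**Theorem 3.** *If $\epsilon\le c_0/\sqrt K$, then $\hat H$ is invertible and*

$$\min_P\|\hat W-WP\|_F\le C\sqrt n\,\epsilon.$$

**Corollary 1.** *Take the penalties of Remark 2, or any penalties in $[\rho_0,2\rho_0]$. Let (2) hold with $c^*_{\min}$ large enough. Then (3) holds on $\Omega$ in each of the following cases:*

*(i) $a=1$, $\ell$ is either $\lambda_{\max}(\Gamma)$ or $\lambda_{\max}(L)$, and the last penalty satisfies (4);*

*(ii) $a\ge c'n/K$ for a constant $c'>0$, and $\ell=\lambda_{\max}(L)$.*

Case (i) is JD's main theorem as printed, under the conditions of its original proof. These conditions force $R(\ell)\ge\sigma\sqrt n/C$, as our proof shows. For fixed $K$ they thus confine (3) to a regime where it does not improve on Klopp et al. (2021). Case (ii) has no cap and gives the intended gain from the graph.

**Theorem 4.** *Let $a=1$ and let $P$ minimize $\|\hat W-WP\|_F$. Then $\|\hat A-P^\top A\|_F\le CK\epsilon$.*

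By (8), this gives JD's rate $\sqrt K\,R(\lambda_{\max}(L))$ for their unmodified estimator of $A$, without the cap. These three results are proved in Appendix C.

### 3.3 Lower bounds for special graph structures

**Proposition 1.** *Let $K=p=2$, $N\ge2$, $n$ be even and $a\le n/4$. Partition the documents into sets $I_0,I_1,I_2$ of sizes $n/2-a$, $a$ and $n/2$. There are two pairs $(W,A)$ with the following properties. Both satisfy Assumptions 2–4 with absolute constants, $W$ is constant on each set, and the column sums of $A$ are at least $1/2$. For every estimator $\tilde W$, under one of the two pairs,*

$$\mathbb P\Big(\min_P\|\tilde W-WP\|_F\ge\frac1{20}\sqrt{\frac{n}{aN}}\Big)\ge\frac14.$$

**Grid graphs.** Take two disjoint square grids with $n/2$ nodes each, and let $N=n$ and $a=1$. Let $I_2$ be one grid and $I_1$ a corner of the other. Then $s=n_{\mathcal C}=2$ and $\lambda_{\max}(L)\le8$. Also $\rho(\Gamma)\le C\sqrt{\log n}$, by Proposition 4 of Hütter and Rigollet (2016).

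For large $n$, all the stated hypotheses of JD's Theorem 3 hold, and (3) promises an error of order $\log n/\sqrt n$. Yet every estimator errs by at least $1/20$ with probability at least $1/4$ under one of the two pairs. Hence (3) is false without (4). Letting the penalty depend on the unknown parameters does not help (Remark 4).

**Disconnected graphs.** If $I_0,I_1,I_2$ are the components of the graph, then $s=0$. Theorem 3 gives the bound $C\sqrt{n\log n/(aN)}$ once $aN\ge C\log n$. This matches Proposition 1 up to a factor $\sqrt{\log n}$.

**Star graphs.** These show that JD's Theorem 2 does not hold with $\ell=\lambda_{\max}(\Gamma)$.

**Proposition 2.** *There is a sequence of models on unions of equal stars that satisfies JD's hypotheses and has $R(\lambda_{\max}(\Gamma))\to0$, for which, with probability tending to one, $\sqrt n\operatorname{dist}(\hat U,U)\ge1/9$ for all choices of the penalties.*

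## 4 Conclusion

The guarantees for GpLSI follow from one noise event and a few deterministic inequalities. The graph improves the estimate of the column space of $W$. To recover $W$ itself, one must also locate the vertices of its simplex, and the accuracy of that step is limited by the number of anchor documents. We do not know whether the averaging in Step 2 can be omitted in Corollary 1(ii).

# Appendix

## A Analysis of the initialization step

Let $\mathcal U\subset\mathbb R^n$ consist of the columns of $\Gamma^\dagger$, the columns of $U$, the coordinate vectors, and the indicators of the connected components. Let $\Omega$ be the event

$$\|u^\top Z\|\le\sigma\|u\|\ \text{ for all }u\in\mathcal U,\qquad \big\|G-(1-N^{-1})M^\top M\big\|_F\le2\sigma\sqrt n. \tag{9}$$

**Lemma 1 (Noise).** $\mathbb P(\Omega)\ge1-2n^{-2}$.

*Proof.* Let $T_{im}\in\mathbb R^p$ be the indicator vector of the $m$th word of document $i$. Then

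$$X^\top u=\frac1N\sum_{i,m}u_iT_{im},\qquad G=\frac1{N^2}\sum_i\sum_{m\ne m'}T_{im}T_{im'}^\top .$$

In particular, $\mathbb EG=(1-N^{-1})M^\top M$. Changing one word of document $i$ moves $X^\top u$ by at most $\sqrt2|u_i|/N$, and moves $G$ by at most $2\sqrt2/N$ in Frobenius norm.

Apply Lemma 5 with $x=4\log n$, and with $v=\|u\|^2/N$ or $v=4n/N$. Since $1+\sqrt x\le3\sqrt{\log n}$, each inequality in (9) fails with probability at most $n^{-4}$. There are at most $\binom n2+3n+1\le2n^2$ of them. ∎

From here to the end of Appendix C we work on $\Omega$, and the arguments are deterministic.

### Proof of Theorem 1

The matrix $(1-N^{-1})M^\top M$ has the column space of $V$, and its $K$th singular value is at least $\lambda^2/2$. Apply Lemma 4 and (9). ∎

*Remark 3.* JD also allow comparable lengths $N_i$, using their mean in $G$. Take $N=\min_iN_i$. The proof of Lemma 1 applies to $G'=\sum_iN_i^{-2}\sum_{m\ne m'}T_{im}T_{im'}^\top$. Both $\|G-G'\|_F$ and $\|\mathbb EG'-M^\top M\|_F$ are at most $n/N$. These terms are small compared with $\lambda^2$ when $N\ge CK$, so the proofs of Theorems 2–4 then carry over.

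## B Analysis of iterative graph-aligned denoising

**Lemma 2 (Denoising).** *For every $t$, the matrix $\Delta=\bar U^t-M\hat V^{t-1}$ satisfies $\max_i\|\Delta_i\|\le\zeta$ and $\|\Delta\|_F\le\eta$.*

*Proof.* Write $Q=\hat V^{t-1}$ and $\hat\rho=\hat\rho^t$. We use only that $\|Q\|_{op}\le1$. The optimality condition in (6) reads

$$\Delta=ZQ-\tfrac{\hat\rho}{2}\Gamma^\top g,\qquad\text{where }\ \|g_e\|\le1\ \text{ and }\ \langle g_e,(\Gamma\bar U^t)_e\rangle=\|(\Gamma\bar U^t)_e\|\ \text{ for all edges } e. \tag{10}$$

Hence $\|\Delta_i\|\le\sigma+\hat\rho\,d_{\max}\le\zeta$, and $\|\Delta\|_F\le\sqrt n\,\zeta$.

The matrix $\Pi=I-\Gamma^\dagger\Gamma$ is the orthogonal projection onto the span of the component indicators. Write $Z=\Pi Z+\Gamma^\top\xi$ with $\xi=(\Gamma^\dagger)^\top Z$. By (9) and (7), $\|\Pi Z\|_F\le\sigma\sqrt{n_{\mathcal C}}$ and $\|\xi_e\|\le\hat\rho/2$. Taking the inner product of (10) with $\Delta$ gives

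$$\|\Delta\|_F^2=\langle\Pi ZQ,\Delta\rangle+\sum_e\big\langle\xi_eQ-\tfrac{\hat\rho}{2}g_e,\ (\Gamma\Delta)_e\big\rangle .$$

If $(\Gamma W)_e=0$, then $(\Gamma\Delta)_e=(\Gamma\bar U^t)_e$, so the $e$th term is nonpositive. There are at most $s$ other terms, each at most $\hat\rho\|(\Gamma\Delta)_e\|$. By Cauchy–Schwarz,

$$\|\Delta\|_F^2\le\Big(\sigma\sqrt{n_{\mathcal C}}+\hat\rho\sqrt{s\lambda_{\max}(L)}\Big)\|\Delta\|_F.\qquad∎$$

### Proof of Theorem 2

By (5) and $\sqrt K\sigma\le\eta$, both $\eta/\lambda$ and $\sigma\sqrt n/\lambda^2$ are at most $Cc_0$. Theorem 1 thus gives $\operatorname{dist}(\hat V^0,V)\le1/2$. Moreover,

$$\|X\|_{op}^2\le\|G\|_{op}+n/N\le\lambda_1(M)^2+2\sigma\sqrt n+n/K\le C\lambda^2,$$

so $\|Z\|_{op}\le C\lambda$.

Suppose that $\operatorname{dist}(\hat V^{t-1},V)\le1/2$. Then $V^\top\hat V^{t-1}$ is within $1/2$ of an orthogonal matrix. So $M\hat V^{t-1}$ has the column space of $U$, and $\lambda_K(M\hat V^{t-1})\ge\lambda/2$. Lemmas 2 and 4 give

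$$\operatorname{dist}(\hat U^t,U)\le6\eta/\lambda\le1/2.$$

In the same way, $M^\top\hat U^t$ has the column space of $V$, and $\lambda_K(M^\top\hat U^t)\ge\lambda/2$. Its distance from $X^\top\hat U^t$ is

$$\|Z^\top\hat U^t\|_F\le\|Z^\top U\|_F+\|Z\|_{op}\operatorname{dist}(\hat U^t,U)\le\sqrt K\sigma+C\eta\le C\eta .$$

Lemma 4 gives $\operatorname{dist}(\hat V^t,V)\le C\eta/\lambda\le1/2$. The constants do not depend on $t$, so induction and (5) finish the proof. ∎

## C Analysis of the estimation of $W$ and $A$

**Lemma 3 (Vertex hunting).** *Let $H\in\mathbb R^{K\times K}$ have rows $h_k$ and singular values in $[1,\kappa]$. Suppose that every $y_i$ is within $\beta$ of the convex hull of the $h_k$, and every $h_k$ is within $\beta$ of some $y_i$. If $\delta:=129\kappa^2\beta\le1/(4\sqrt K)$, then, after relabeling the $h_k$, the $k$th point selected by SPA is within $\delta$ of $h_k$ for every $k$.*

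*Proof.* Assume this for the first $j$ selections, where $0\le j<K$. Let $b_k$ be the projection of $h_k$ onto the orthogonal complement of these selections. Then $\|b_l\|\le\delta\le1/4$ for $l\le j$.

Replace the first $j$ rows of $H$ by the selected points. The resulting matrix has singular values at least $1-\sqrt K\delta\ge3/4$. For distinct $k,l>j$, both $b_k$ and $b_k-b_l$ are combinations of its rows in which $h_k$ has coefficient one, so both have norm at least $3/4$. It follows that $\|b_k-b_l\|\ge1/2$ whenever $k>j$ and $l\ne k$.

Let $r=\max_k\|b_k\|\in[3/4,\kappa]$. The next selected point $y$ has a projection of norm at least $r-\beta$, and $y$ is within $\beta$ of a convex combination $\sum_lw_lh_l$. Thus $b=\sum_lw_lb_l$ has norm at least $r-2\beta$, and

$$\sum_lw_l\|b_l-b\|^2=\sum_lw_l\|b_l\|^2-\|b\|^2\le4\kappa\beta .$$

Let $b_k$ be nearest to $b$. Then $\|b_k\|\ge3/4-2\beta-2\sqrt{\kappa\beta}>1/4$, so $k>j$. For $l\ne k$ we have $\|b_l-b\|\ge\|b_l-b_k\|/2\ge1/4$, so the display gives $1-w_k\le64\kappa\beta$. Hence $\|y-h_k\|\le\beta+2\kappa(1-w_k)\le\delta$. ∎

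### Proof of Theorem 3

*The simplex.* Since $\eta\le\sqrt n\,\epsilon\le c_0\sqrt{n/K}$, the proof of Theorem 2 applies. It gives $\eta\le\lambda/12$ and, at the last iteration, $\lambda_K(\bar U^t)\ge\lambda/2-\eta\ge\lambda/4$. As $\bar U^t$ has exactly $K$ columns, its SVD yields $\hat U=\bar U^tB$ for a $K\times K$ matrix $B$ with $\|B\|_{op}\le4/\lambda$. With $\Delta$ as in Lemma 2, we obtain the identity

$$\hat U=WH+E,\qquad H=A\hat V^{t-1}B,\qquad E=\Delta B. \tag{11}$$

Since $\|E\|_F\le4\eta/\lambda\le1/2$, the singular values of $WH$ lie in $[1/2,3/2]$. Therefore

$$\mu:=\lambda_K(H)\ge\frac1{2\lambda_1(W)},\qquad\lambda_1(H)\le\frac3{2\lambda_K(W)}. \tag{12}$$

By Assumption 4, $\kappa(H)\le3c^*$ and $\|B\|_{op}\le8\mu/c$. Lemma 2 now gives $\|E\|_F\le8\mu\eta/c$. It also shows that the mean of $\|E_i\|$ over any $a$ rows is at most $\gamma:=8\mu\epsilon/c$.

*The vertices.* By (11), every $y_i$ is within $\gamma$ of the convex hull of the rows of $H$. Among $a$ anchors of topic $k$, some anchor $i$ has $\|E_i\|\le\gamma$. The mean distance from $\hat U_i$ to the rows of these $a$ anchors is at most $2\gamma$. The same then holds for its $a$ nearest rows, so $\|y_i-H_k\|\le3\gamma$.

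Divide all points by $\mu$ and apply Lemma 3 with $\kappa=3c^*$ and $\beta=24\epsilon/c$. After relabeling the topics,

$$\max_k\|\hat H_k-H_k\|\le C\mu\epsilon,\qquad\|\hat H-H\|_{op}\le\mu/4. \tag{13}$$

*The weights.* By (11), $(\hat W-W)\hat H=E+W(H-\hat H)$. The rows of $W$ are probability vectors, so (13) gives

$$\|\hat W-W\|_F\le\frac2\mu\Big(\|E\|_F+\sqrt n\max_k\|\hat H_k-H_k\|\Big)\le C(\eta+\sqrt n\,\epsilon)\le C\sqrt n\,\epsilon.\qquad∎$$

### Proof of Corollary 1

Take $\bar\rho=2\rho_0$. Condition (2) gives $R(\ell)/\sqrt n\le\sqrt{2/c^*_{\min}}\,/K$. By Theorem 3, it therefore suffices to show that $\epsilon\le CR(\ell)/\sqrt n$. In case (ii), this follows from $\epsilon\le\eta/\sqrt a$ and (8).

In case (i) we bound $\zeta$, which is at least $\epsilon$. If the graph has no edges, then $n_{\mathcal C}=n$ and $\zeta=\sigma\le3R(\ell)/\sqrt n$. Otherwise, any non-isolated node $i$ satisfies

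$$1/2\le\|e_i-\Pi e_i\|=\|\Gamma^\dagger\Gamma e_i\|\le\rho(\Gamma)d_{\max}.$$

So $\sigma\le\bar\rho\,d_{\max}$ by (7). Hence $\zeta\le4\rho_0d_{\max}\le CR(\ell)/\sqrt n$, by (4) and (5). ∎

### Proof of Theorem 4

If $\epsilon>c_0/\sqrt K$, the trivial bound $\|\hat A-P^\top A\|_F\le\sqrt{2K}$ suffices.

Otherwise, label the topics as in (13), so that $\|\hat W-W\|_F\le Cc_0\sqrt{n/K}$. Every permutation $P\ne I$ has $\|W-WP\|_F\ge2\lambda_K(W)$, so by (5) the minimizer is $P=I$. By (12), (13) and (5), $\lambda_K(\hat W)=1/\lambda_1(\hat H)\ge\sqrt{n/K}/C$. Since $A$ is feasible in Step 4 and $\|A\|_{op}\le\sqrt K$,

$$\|\hat W(\hat A-A)\|_F\le2\|X-\hat WA\|_F\le2\sigma\sqrt n+2\sqrt K\|\hat W-W\|_F\le C\sqrt{Kn}\,\epsilon .$$

The last step uses $\sigma\le\epsilon$, which holds for $a=1$. Divide by $\lambda_K(\hat W)$. ∎

## D Auxiliary lemmas

Both lemmas are standard. The first is a form of the bound of Wedin (1972).

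**Lemma 4 (Perturbation).** *Let $B$ have rank $K$, and let the columns of $Q$ be an orthonormal basis of its column space. For every $\hat B$ of the same size,*

$$\operatorname{dist}(U_K(\hat B),Q)\le3\|\hat B-B\|_F/\lambda_K(B).$$

*Proof.* Put $\hat Q=U_K(\hat B)$ and $S=I-\hat Q\hat Q^\top$. The truncated SVD is a best rank-$K$ approximation (Eckart–Young), so $\|S\hat B\|_F\le\|\hat B-B\|_F$. Thus

$$\lambda_K(B)\|SQ\|_F\le\|SB\|_F\le2\|\hat B-B\|_F.$$

If $\alpha_k\in[0,1]$ are the singular values of $Q^\top\hat Q$, then

$$\operatorname{dist}(\hat Q,Q)^2=2\sum_k(1-\alpha_k)\le2\sum_k(1-\alpha_k^2)=2\|SQ\|_F^2.\qquad∎$$

**Lemma 5 (Bounded differences).** *Let $F$ be a function of independent variables with values in a Euclidean space. Suppose that changing the $k$th variable moves $F$ by at most $b_k$, and put $v=\frac12\sum_kb_k^2$. Then $\|F-\mathbb EF\|\le\sqrt v\,(1+\sqrt x)$ with probability at least $1-e^{-x}$.*

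*Proof.* The Efron–Stein inequality states that $\operatorname{Var}f\le\frac12\sum_k\mathbb E(f-f^{(k)})^2$, where $f^{(k)}$ is obtained by resampling the $k$th variable. Summing it over the coordinates of $F$ gives $\mathbb E\|F-\mathbb EF\|\le\sqrt v$.

McDiarmid's inequality states that a real function $f$ with differences bounded by the $b_k$ satisfies $\mathbb P(f>\mathbb Ef+\tau)\le e^{-\tau^2/v}$. Apply it to $f=\|F-\mathbb EF\|$ with $\tau=\sqrt{vx}$. The two inequalities are Theorems 3.1 and 6.2 of Boucheron et al. (2013). ∎

## E Analysis of the lower bounds

### Proof of Proposition 1

We use Le Cam's two-point method. Let $\theta_1=1/(4\sqrt{aN})$. For $\theta\in\{0,\theta_1\}$, set

$$A=\begin{pmatrix}\frac12+\theta&\frac12-\theta\\0&1\end{pmatrix},\qquad W_{i1}=1-W_{i2}=\begin{cases}1/(2+4\theta),&i\in I_0,\\1,&i\in I_1,\\0,&i\in I_2.\end{cases}$$

We have $\det A\ge1/2$. Half of the rows of $W$ equal $(0,1)$, and at least a quarter equal $(w,1-w)$ with $w\in[1/3,1/2]$. So the singular values of $W$ and $M$ are all of order $\sqrt n$, which gives Assumption 4. The other listed properties are immediate.

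The rows of $M$ in $I_0$ and $I_2$ do not depend on $\theta$. The two laws therefore differ only in the $aN$ words of $I_1$, and their Kullback–Leibler divergence is at most $4aN\theta_1^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

On $I_0$, the two mixture matrices differ by $\theta_1/(1+2\theta_1)\ge2\theta_1/3$ in every entry, however their columns are ordered. Their distance is thus at least

$$\frac{\sqrt{2n}\,\theta_1}{3}>\frac1{10}\sqrt{\frac n{aN}}.$$

The two events on which $\tilde W$ errs by less than $\frac1{20}\sqrt{n/(aN)}$ are therefore disjoint. Their probabilities under the respective laws sum to at most $3/2$, so one of them is at most $3/4$. ∎

In the rest of this section $K=p=2$, so $\hat V^{t-1}$ is an orthogonal matrix. Hence $\hat M=\bar U^t(\hat V^{t-1})^\top$ is the unique minimizer of $\|B-X\|_F^2+\hat\rho\|\Gamma B\|_{21}$, where $\hat\rho$ is the last penalty. This problem splits over the components of the graph. The rows of $\hat M$ lie in the convex hull of the rows of $X$, because projecting them onto this hull cannot increase the objective.

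*Remark 4.* Take the two grids of Section 3.3 with $\theta=0$. We check that GpLSI violates (3) for all $\hat\rho\ge0$ simultaneously.

Let $x$ and $\hat x$ be the first columns of $X$ and $\hat M$. Then $0\le\hat x_i\le\max x$, and $\hat x$ vanishes on $I_2$. By (10), $\sum_i\hat x_i=\sum_ix_i$. The rows of $\hat U$ lie on a line that misses the origin, so SPA selects the two extreme rows. One column of $\hat W$ is therefore $\hat x/\max\hat x$.

By the central limit theorem for the anchor and Hoeffding's inequality for the other documents, $\max x\le1/2-n^{-1/2}$ with probability bounded away from zero. By Chebyshev's inequality, $\sum_ix_i\ge\frac12\sum_iW_{i1}-\log n$ with probability tending to one. Also $\sum_iW_{i1}\ge n/4$.

On these events, for large $n$, the sum of this column of $\hat W$ exceeds $\sum_iW_{i1}$ by at least $\sqrt n/4$. The column is then at distance at least $1/4$ from the first column of $W$. Since it vanishes on $I_2$, it is at distance at least $\sqrt{n/2}$ from the second.

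### Proof of Proposition 2

Take $3q+1$ disjoint stars with $q$ leaves each. Let $N=q^2$ and let $A$ be the $2\times2$ identity matrix. Assign each of the rows $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$ to all the nodes of $q$ stars. In the last star, assign $(1,0)$ to the center and $(0,1)$ to the leaves.

Then $n=(3q+1)(q+1)$, $s=q$ and $\lambda_{\max}(\Gamma)=\sqrt{q+1}$. The columns of $\Gamma^\dagger$ are $\pm(e_i-\Pi e_i)$ for the leaves $i$, so $\rho(\Gamma)\le1$. Thus JD's hypotheses hold for large $q$, and $R(\lambda_{\max}(\Gamma))=O(q^{-1/4}\sqrt{\log q})$.

On the $q^2$ leaves with row $(\frac12,\frac12)$, the squared Frobenius norm of $Z$ has mean $1/2$ and variance $O(q^{-2})$. So this norm exceeds $2/3$ with probability tending to one. On that event, $\|\hat M-M\|_F\ge1/3$ for every $\hat\rho$:

- If $\hat\rho q\le2/3$, then by (10) denoising moves each of these leaves by at most $\hat\rho/2$, and all of them by at most $1/3$ in Frobenius norm.
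- If $\hat\rho q>2/3$, consider the last star, where $X=M$. There (10) is solved by moving each leaf toward the center by $\tau=\min\{\hat\rho/2,\sqrt2/(q+1)\}$, and the center toward the leaves by $q\tau\ge1/3$.

On the $2q$ single-topic stars we have $\hat M=M$. So $\hat M$ has rank two and the column space of $\hat U$. Write $UU^\top\hat M=MB$ and $r=\|\hat M-MB\|_F$. Since $\|\hat M\|_{op}\le\sqrt n$, we have $r\le\sqrt n\operatorname{dist}(\hat U,U)$. The single-topic stars give $r^2\ge q(q+1)\|B-I\|_F^2\ge\frac n4\|B-I\|_F^2$. Therefore

$$\tfrac13\le\|\hat M-M\|_F\le r+\sqrt n\,\|B-I\|_F\le3r\le3\sqrt n\operatorname{dist}(\hat U,U).\qquad∎$$
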